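# Generic Exploration under Independent Priors: Near-Optimal Elimination and the Hardness of Full Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Generic exploration asks for one algorithm that, given any decision function $f$ of $N$ unknown parameters, finds the right decision from as few noisy samples as possible. We study this problem for known independent priors, with errors and sample counts averaged over the priors. We give a randomized elimination algorithm that uses $f$ only through polynomially many evaluations. Suppose that some round-robin elimination policy, however well tailored to $f$, reaches error $\delta$ with $T$ samples and at most $n$ per parameter. Then our algorithm reaches error $(1+\eta)\delta$ with $O(T\log(2n)/\eta^2)$ samples, whatever $N$ and $f$. Against unrestricted adaptive policies, a variant reaches error $\delta+\eta$ with $O(T^3/\eta^3)$ samples. For that larger class a polylogarithmic overhead is impossible under the randomized exponential time hypothesis: for some $c>0$, no polynomial-time algorithm guarantees $T^{1+c/\log\log T}$ samples. The upper bounds apply to every voting rule for dueling bandits with independent priors on the pairs.

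## 1. Introduction

In pure exploration, a learner samples unknown parameters until it can take a decision that depends on them. The decision may be the best arm of a bandit, the number of arms above a threshold, or the winner of an election observed through duels. Each such problem has usually received its own algorithm.

Many of these algorithms share one pattern. They sample the active parameters in turn and progressively drop them, as in successive and median elimination (Even-Dar et al., 2006), successive rejects (Audibert et al., 2010) and sequential halving (Karnin et al., 2013). The work specific to each problem lies in deciding when a parameter can be dropped. We show that, under independent priors, this work can be automated at a logarithmic cost in samples.

### 1.1. Generic exploration

Urvoy et al. (2013) made the decision function an input of the exploration algorithm. Their algorithm SAVAGE drops a parameter when the decision is independent of it on a confidence box. The independence test is either derived by hand or approximated by simulations of $f$, an option they studied empirically. They left open the construction of a generic algorithm that is optimal for every decision function.

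Much is known when the instance is fixed and the error tends to zero (Chernoff, 1959; Garivier & Kaufmann, 2016; Degenne & Koolen, 2019). At a fixed error level, Chen et al. (2017) handle arbitrary decision regions within a factor polynomial in $N$ of the instance lower bound. These methods solve optimization problems over the decision regions, so they need more than evaluations of $f$.

In the Bayesian setting, Guha & Munagala (2007) give approximation algorithms for selecting a good arm under independent priors. Golovin et al. (2010) treat arbitrary decisions over an explicit list of hypotheses. Their ratio is logarithmic in the inverse of the smallest prior mass, which is at least linear in $N$ for a nondegenerate product prior.

### 1.2. Evaluating functions of costly inputs

A noiseless version of the problem is known as querying priced information, or stochastic function evaluation (Charikar et al., 2000; Deshpande et al., 2014). The results closest to ours concern Boolean functions of uniform bits.

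Suppose that $T$ queries suffice for error $\delta$. Blanc et al. (2021) reach error $O(\delta)$ with $T\cdot\mathrm{Inf}(f)/\delta^2$ queries, where the total influence $\mathrm{Inf}(f)$ can be of order $N$. With noise-smoothed influences, Blanc et al. (2020; 2022) reach error $O(\delta)+\eta$ with a number of queries of order $T^3/\eta^3$. Iyer et al. (2021) distinguish functions close to a function of $T$ bits from those farther, by $\eta$, from every function of $O(T/\eta^2)$ bits. Their result is a one-round relative of our Theorem 1.

On the negative side, covering problems have been used to prove hardness of exact DNF evaluation (Allen et al., 2017) and of decision tree problems under arbitrary distributions (Koch et al., 2023). Sieling (2008) amplified a hardness gap for decision tree size by a product construction. Our reduction uses both ideas, but must work under the uniform distribution and at constant error.

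### 1.3. Toward optimal generic exploration

We study the question of Urvoy et al. on average over a known product prior. In this form its answer depends on the class of competitors.

- **Among round-robin elimination policies, near-optimality is achievable.** One rule, which needs only evaluations of $f$, matches the error of every such policy up to a factor $1+\eta$. Its sample overhead is $O(\log(2n)/\eta^2)$, where $n$ bounds the competitor's samples per parameter (Theorem 1 and Corollary 1).
- **Among all policies, the overhead can still be made independent of $N$.** It is then polynomial in the competitor's sample count (Theorem 2).
- **Among all policies, near-optimality is computationally impossible**, under the randomized exponential time hypothesis. This holds even when $f$ is given as a circuit (Theorem 3).

The rule behind the first two results drops a parameter with probability inversely proportional to its sensitivity.

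## 2. Main Problem Statement

The environment is a vector $\boldsymbol\mu=(\mu_1,\dots,\mu_N)\in[0,1]^N$ whose coordinates are drawn independently from known priors. Given $\boldsymbol\mu$, the samples $X_{i,1},X_{i,2},\dots$ are independent, and those of parameter $i$ follow a known law that depends only on $\mu_i$. The variables
$$Z_i=(\mu_i,X_{i,1},X_{i,2},\dots)$$
are therefore independent. We assume that we can draw from the one-dimensional posterior of each $\mu_i$. Beta priors with Bernoulli samples are the standard example.

Let $\mathcal D$ be a finite set of decisions and let $f:[0,1]^N\to\mathcal D$ be any measurable function. A *policy* uses an independent random seed $\xi$, samples parameters adaptively, and returns a decision $g$ after taking $n_i$ samples of each parameter $i$. Its *error* is $\mathbb P[g\neq f(\boldsymbol\mu)]$ and its *exploration time* is $\mathbb E\sum_i n_i$. Both are averaged over the prior. It has *horizon* $n$ if $n_i\le n$ always holds.

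**Definition 1.** *A policy is an* elimination policy *if:*

1. *the set $\{i:n_i\ge1\}$ is determined by $\xi$;*
2. *for every $t\ge2$, the set $\{i:n_i\ge t\}$ is determined by $\xi$ and the first $t$ samples of all parameters.*

This covers every policy that chooses an initial active set, samples it in round-robin order, and after the first round drops parameters for good by arbitrary rules. These rules may depend on $f$ and on the prior, and may use unlimited computation. Examples include every fixed allocation and the four elimination algorithms cited at the start of Section 1. SAVAGE with any independence test is also covered, as soon as its first confidence radius exceeds 1.

**Definition 2.** *For a policy, let $R_j=\{i:n_i\ge2^j\}$ and $T_j=2^j\,\mathbb E|R_j|$ for $j\ge0$. Its* multiscale cost *is*
$$H=\Big(\sum_{j\ge0}\sqrt{T_j}\Big)^2 .$$

If the policy has exploration time $T$, then $\sum_jT_j\le2T$. With horizon $n$, the Cauchy–Schwarz inequality gives
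$$H\le 2T\log_2(2n). \tag{1}$$
The logarithm appears only when the cost is spread over many scales. A uniform allocation, for instance, has $H\le12T$.

Averaging over $\boldsymbol\mu$ is essential when $f$ is a black box. An algorithm that must be correct everywhere cannot even take advantage of a constant function.

**Property 1.** *Let $\boldsymbol\mu\in\{0,1\}^N$ and $X_{i,t}=\mu_i$. Suppose that an algorithm accesses $f$ through at most $2^{N/2}/6$ evaluations, and is correct with probability at least $5/6$ for every Boolean $f$ and every $\boldsymbol\mu$. Then its exploration time for $f\equiv0$ under the uniform prior is at least $N/4$.*

See Appendix A.5 for the proof.

## 3. The RESA Algorithm

Our algorithm, **RESA** (*Randomized Elimination by Sensitivity Analysis*), maintains a set $\mathcal W$ of active parameters. Identify the decisions with orthonormal vectors, so that they can be averaged. Let $F$ be the function obtained from $f$ by averaging each *eliminated* parameter over its posterior. The *sensitivity* of an active parameter $i$ is
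$$v_i=\mathbb E\,\|F-\mathbb E_iF\|^2 . \tag{2}$$
Here $\mathbb E_i$ averages over $\mu_i$ alone, and all averages use the current posterior. This is the unnormalized total-effect index of $F$ (Homma & Saltelli, 1996; Sobol', 2001).

The algorithm has one tuning parameter $\lambda\in(0,1]$, which acts as the price of a sample.

**Algorithm 1** RESA

> **Input:** $f$, the priors and sampling laws, $\lambda$
>
> **Initialization:** $\mathcal W:=\{1,\dots,N\}$, all $t_i:=0$, and $m:=\lceil 8\lambda^{-2}\ln(8N^2/\lambda^2)\rceil$
>
> **while** $\mathcal W\neq\varnothing$ **do**
> 1. Pick $i\in\mathcal W$ with the smallest $t_i$, breaking ties by index.
> 2. Set $\hat v:=\mathbf{Sensitivity}(i)$.
> 3. With probability $2\lambda/\max(\hat v,2\lambda)$, remove $i$ from $\mathcal W$.
> 4. Otherwise, sample parameter $i$, increment $t_i$ and update its posterior.
>
> **end while**
>
> Draw $m$ vectors from the posterior and **return** the most frequent value of $f$ on them.

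**Theorem 1.** *For any independent priors, any $f$ and any $\lambda\in(0,1]$, let $\hat\delta$ and $\hat T$ be the error and the exploration time of RESA. For every elimination policy with error at most $\delta$ and multiscale cost at most $H$,*
$$\hat\delta\le\big(\sqrt\delta+4\sqrt{\lambda H}\big)^2+\lambda,\qquad \hat T\le\frac{3\hat\delta}{\lambda}+1 .$$
*The expected number of evaluations of $f$ is $O\big((N+1/\lambda)\,\lambda^{-2}\log(2N/\lambda)\big)$.*

The proof is in Appendices A.1 and A.2.

**Corollary 1.** *Let $\delta,\eta\in(0,1]$ and $T\ge1$. Under independent priors, suppose that some elimination policy with horizon $n$ has error at most $\delta$ and exploration time at most $T$. Then RESA with $\lambda=\eta^2\delta/(200\,T\log_2(2n))$ satisfies*
$$\hat\delta\le(1+\eta)\,\delta,\qquad \hat T\le\frac{1200\,T\log_2(2n)}{\eta^2}+1 .$$

Indeed, (1) and Theorem 1 give $\hat\delta\le(1+0.4\eta)^2\delta+\eta^2\delta/100\le(1+\eta)\delta$, and then $\hat T\le6\delta/\lambda+1$.

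There is no need to know $T$ or $n$. One can try $\lambda=1,\frac12,\frac14,\dots$ on simulated environments, estimate each error to within $\eta\delta$, and keep the first $\lambda$ whose estimate is at most $(1+2\eta)\delta$. When the estimates are accurate, this $\lambda$ is at least half the prescribed value. The error is then at most $(1+3\eta)\delta$, and the bound on $\hat T$ changes by a constant factor.

Two facts drive the proof. First, eliminating $i$ discards an amount $v_i$ of variance for good. A step that is likely to take a sample therefore discards about $\lambda$ in expectation. The total discarded variance is at most twice the final error, which bounds the number of samples without reference to $N$. This accounting requires the sensitivity of $F$: the sensitivities of $f$ itself can count the same variance many times.

Second, at any given scale, variance discarded on parameters that the competitor has already dropped is orthogonal to the competitor's answer. On the other parameters, the expected loss is $O(\lambda)$ per sample that the competitor pays for.

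The best elimination policy can be much better than one based on confidence boxes, as a simple referendum shows.

**Property 2.** *Take uniform priors, Bernoulli samples, $f(\mathbf x)=[\sum_ix_i>N/2]$ and a fixed $\delta\le1/4$. For large $N$, SAVAGE with the exact independence test and infinite horizon takes $\Omega(N^2)$ samples with probability at least $1/2$. RESA reaches error $\delta$ with exploration time $O(N)$.*

See Appendix A.6 for the proof.

### 3.1. Estimating sensitivities

Although $F$ is a high-dimensional integral, four evaluations of $f$ give an unbiased estimate of (2). The estimate is of the pick-freeze type (Sobol', 2001). Write $L(d,d')=[d\ne d']$.

**Algorithm 2** $\mathbf{Sensitivity}(i)$

> Repeat $m$ times, independently:
> 1. Draw $\mathbf x$ from the posterior.
> 2. Obtain $\mathbf y$ from $\mathbf x$ by redrawing all eliminated coordinates.
> 3. Obtain $\mathbf x'$ and $\mathbf y'$ from $\mathbf x$ and $\mathbf y$ by replacing coordinate $i$ with the same fresh posterior draw.
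> 4. Record $\frac12\big[L(f(\mathbf x),f(\mathbf y'))+L(f(\mathbf x'),f(\mathbf y))-L(f(\mathbf x),f(\mathbf y))-L(f(\mathbf x'),f(\mathbf y'))\big]$.
>
> **return** the mean of the records.

### 3.2. Approximate decision

The proofs use only that the decisions can be represented by unit vectors with
$$L(d,d')=1-\langle d,d'\rangle . \tag{3}$$
Theorem 1, Corollary 1 and Theorem 2 below therefore hold for every loss of this form, with "error" read as mean loss. The algorithm then returns a decision that minimizes the average loss to its $m$ final draws. If that minimization is impractical, returning $f$ at a single posterior draw at most doubles the mean loss.

The normalized Hamming distance has the form (3). So does the normalized Kendall distance: represent a ranking by the normalized indicator vector of its ordered pairs. No Lipschitz assumption on $f$ is needed.

## 4. Beyond Elimination

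### 4.1. Greedy sampling

An unrestricted policy also chooses the order in which it examines the parameters. To compete with it, we change line 1 of Algorithm 1. **Greedy RESA** calls $\mathbf{Sensitivity}$ on every active parameter and picks one with the largest estimate. Line 2 still uses a fresh estimate. This multiplies the bound on evaluations by $O(N)$.

A policy works in *batches* if it selects each nonempty group of samples before seeing any of them. Every policy does so with batches of size one.

**Theorem 2.** *Let $\eta\in(0,1]$ and $B,T\ge1$. Under independent priors, suppose that some policy has error at most $\delta$, exploration time at most $T$, and at most $B$ batches in expectation. Then Greedy RESA with $\lambda=\eta^3/(256BT^2)$ has error at most $\delta+\eta$ and exploration time at most $512\,BT^2/\eta^3$. One may always take $B=T$.*

The proof, in Appendix A.3, uses the hybrid argument of O'Donnell et al. (2005), as do Blanc et al. (2020; 2022). For $B=T$ the exponent is theirs. Theorem 2 allows arbitrary priors, noise and decision sets, loses no constant factor on $\delta$, and lowers the exponent for competitors with few batches.

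### 4.2. A computational barrier

The *randomized exponential time hypothesis* states that no bounded-error randomized algorithm decides 3-SAT on $\nu$ variables in time $2^{o(\nu)}$ (see Impagliazzo & Paturi, 2001).

**Theorem 3.** *There is a constant $c>0$ such that, under the randomized exponential time hypothesis, no randomized algorithm does the following. It receives an integer $T\ge16$ and a Boolean circuit for $f:\{0,1\}^N\to\{0,1\}$. The prior is uniform and $X_{i,t}=\mu_i$. Whenever some policy has error $0$ and exploration time at most $T$, the algorithm:*

- *runs in expected time polynomial in $T$ and the circuit size;*
- *has error at most $1/3$;*
- *has exploration time at most $T^{1+c/\log_2\log_2T}$.*

The proof is in Appendix A.4. Under this hypothesis, Corollary 1 cannot be extended to all policies with any polylogarithmic overhead, even for an algorithm that reads the code of $f$.

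## 5. Application to Voting Bandits

A $K\times K$ preference matrix has $N=K(K-1)/2$ free entries, and a duel is a Bernoulli sample of one of them. Give the entries independent Beta priors. Uniformly random matrices are a special case.

**Corollary 2.** *Let $f$ be any voting rule, with a fixed tie-breaking rule, and let $\delta,\eta\in(0,1]$. Suppose that some elimination policy on the pairs, with horizon $n$, finds the winner with error at most $\delta$ using at most $T\ge1$ duels on average. Then RESA finds it with error at most $(1+\eta)\delta$ using $O(T\log(2n)/\eta^2)$ duels on average. The same holds for rules that output a ranking, with the normalized Kendall distance as the loss.*

This follows from Corollary 1 and Section 3.2. It covers the Copeland, Borda, Slater and Kemeny bandits proposed by Urvoy et al. (2013), with no rule-specific independence test and no Condorcet assumption. The computation is polynomial apart from the calls to the rule, which are themselves NP-hard for Slater and Kemeny.

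Theorem 3 also applies to voting. Group the candidates into fixed three-cycles, so that there is no Condorcet winner, and place the bits of a hard instance on other pairs. Consider the rule that elects the Condorcet winner when there is one, and otherwise elects candidate 1 or 2 according to the circuit. It is Condorcet-consistent, computable in polynomial time, and hard to explore near-optimally.

## 6. Conclusion

Under known independent priors, a single sensitivity-based rule is within a logarithmic factor of the best elimination policy for every decision function. Under the randomized exponential time hypothesis, no efficient generic algorithm has this property among all policies.

Our guarantees are averages over the prior. They are not PAC guarantees for each environment, which Property 1 rules out with a dimension-free overhead for black-box algorithms. We have not optimized the constants or run simulations. It remains open whether the logarithm in Corollary 1 is necessary, and where the cost of competing with all policies lies between $T^{1+c/\log\log T}$ and $T^3$.

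## References

Allen, S.R., Hellerstein, L., Kletenik, D., and Ünlüyurt, T. Evaluation of monotone DNF formulas. *Algorithmica*, 77, 2017.

Audibert, J.Y., Bubeck, S., and Munos, R. Best arm identification in multi-armed bandits. In *COLT*, 2010.

Blanc, G., Gupta, N., Lange, J., and Tan, L.-Y. Universal guarantees for decision tree induction via a higher-order splitting criterion. In *NeurIPS*, 2020.

Blanc, G., Lange, J., and Tan, L.-Y. Query strategies for priced information, revisited. In *SODA*, 2021.

Blanc, G., Lange, J., and Tan, L.-Y. Reconstructing decision trees. In *ICALP*, 2022.

Charikar, M., Fagin, R., Guruswami, V., Kleinberg, J., Raghavan, P., and Sahai, A. Query strategies for priced information. In *STOC*, 2000.

Chen, L., Gupta, A., Li, J., Qiao, M., and Wang, R. Nearly optimal sampling algorithms for combinatorial pure exploration. In *COLT*, 2017.

Chernoff, H. Sequential design of experiments. *Ann. Math. Statist.*, 30, 1959.

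Degenne, R. and Koolen, W.M. Pure exploration with multiple correct answers. In *NeurIPS*, 2019.

Deshpande, A., Hellerstein, L., and Kletenik, D. Approximation algorithms for stochastic Boolean function evaluation and stochastic submodular set cover. In *SODA*, 2014.

Dinur, I., Guruswami, V., Khot, S., and Regev, O. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.*, 34(5), 2005.

Efron, B. and Stein, C. The jackknife estimate of variance. *Ann. Statist.*, 9, 1981.

Even-Dar, E., Mannor, S., and Mansour, Y. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

Garivier, A. and Kaufmann, E. Optimal best arm identification with fixed confidence. In *COLT*, 2016.

Golovin, D., Krause, A., and Ray, D. Near-optimal Bayesian active learning with noisy observations. In *NIPS*, 2010.

Guha, S. and Munagala, K. Approximation algorithms for budgeted learning problems. In *STOC*, 2007.

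Homma, T. and Saltelli, A. Importance measures in global sensitivity analysis of nonlinear models. *Reliab. Eng. Syst. Saf.*, 52, 1996.

Impagliazzo, R. and Paturi, R. On the complexity of k-SAT. *J. Comput. Syst. Sci.*, 62, 2001.

Iyer, V., Tal, A., and Whitmeyer, M. Junta distance approximation with sub-exponential queries. In *CCC*, 2021.

Karnin, Z., Koren, T., and Somekh, O. Almost optimal exploration in multi-armed bandits. In *ICML*, 2013.

Koch, C., Strassle, C., and Tan, L.-Y. Superpolynomial lower bounds for decision tree learning and testing. In *SODA*, 2023.

O'Donnell, R., Saks, M., Schramm, O., and Servedio, R. Every decision tree has an influential variable. In *FOCS*, 2005.

Sieling, D. Minimization of decision trees is hard to approximate. *J. Comput. Syst. Sci.*, 74, 2008.

Sobol', I.M. Global sensitivity indices for nonlinear mathematical models and their Monte Carlo estimates. *Math. Comput. Simul.*, 55, 2001.

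Urvoy, T., Clerot, F., Féraud, R., and Naamane, S. Generic exploration and K-armed voting bandits. In *ICML*, 2013.

## A. Proofs

### A.1. Exploration time

Decisions are unit vectors and the loss is (3). We write $f$ for $f(\boldsymbol\mu)$. RESA and its competitor run on the same $Z_1,\dots,Z_N$, with independent internal randomness.

A *step* is one pass through the loop. At step $s$ we use the following notation.

- $\mathcal W_s$ is the active set and $i_s$ is the chosen parameter.
- $\mathcal G_s$ is the history of RESA, including its random choices, just after line 1. The history at the end of the loop is $\mathcal G_\infty$.
- $F_s$ is the current function $F$ evaluated at the true active parameters.
- $\Gamma_s=F_s-\mathbb E_{i_s}F_s$, and $v(s)=\mathbb E[\|\Gamma_s\|^2\mid\mathcal G_s]\le1$ is the sensitivity of $i_s$.
- $q_s$ is the probability, given $\mathcal G_s$, that the step eliminates $i_s$.

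Sums over $s$ range over the steps that are executed. Each action depends only on earlier observations and on independent randomness. This gives the following standard fact.

**Fact 1.** *Given the history of RESA at any stopping time, $Z_1,\dots,Z_N$ and $\xi$ are independent. Each $Z_i$ has its law conditioned on its own observed samples.*

In particular, the posterior of a parameter never changes after its elimination. Given $\mathcal G_s$, the outcome of lines 2 and 3 is independent of $(Z_1,\dots,Z_N,\xi)$.

**Lemma 1.** *With either rule in line 1, the loop ends almost surely. Put*
$$F_\infty=\mathbb E[f\mid\mathcal G_\infty],\qquad V=1-\mathbb E\|F_\infty\|^2,\qquad \beta=1-\mathbb E\max_d\langle F_\infty,d\rangle .$$
*Then:*

*(a) $q_sv(s)\le4\lambda$ at every step;*

*(b) $\hat T\le\frac{4V}{3\lambda}+\frac13$ and $V\le\min(1,2\beta)$;*

*(c) $\beta\le\hat\delta\le\beta+\lambda$.*

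*Proof.* **1 – The estimate.** A record of Algorithm 2 equals
$$\tfrac12\langle f(\mathbf x)-f(\mathbf x'),\,f(\mathbf y)-f(\mathbf y')\rangle\in[-2,2].$$
Condition on the active coordinates and on the fresh draw. The two factors are then independent, and both have mean $F(\mathbf x)-F(\mathbf x')$. The record therefore has mean $\frac12\mathbb E\|F(\mathbf x)-F(\mathbf x')\|^2=v_i$. By Hoeffding's inequality,
$$\mathbb P[|\hat v-v_i|>\lambda]\le2e^{-m\lambda^2/8}\le p:=\frac{\lambda^2}{4N^2}. \tag{4}$$

**2 – One step.** Write $v=v(s)$ and $q=2\lambda/\max(\hat v,2\lambda)$. When $|\hat v-v|\le\lambda$, we have $qv\le3\lambda$ and $q\ge\min(1,\lambda/v)$. Hence $q_sv\le3\lambda+p\le4\lambda$, which is (a).

We also get $q_s\ge(1-p)\min(1,\lambda/v)$. If $v\ge\lambda$, this gives $1\le q_sv/((1-p)\lambda)$. If $v<\lambda$, it gives $1-q_s\le p\le pq_s/(1-p)$. Since $p\le1/4$, in both cases
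$$1-q_s\le\frac43\Big(\frac{q_sv(s)}\lambda+p\,q_s\Big). \tag{5}$$

**3 – Summation.** A sampling step leaves $F_s$ unchanged. An elimination replaces it by $F_s-\Gamma_s$, which is orthogonal to $\Gamma_s$ given $\mathcal G_s$. Thus
$$\mathbb E\big[\|F_s\|^2-\|F_{s+1}\|^2\mid\mathcal G_s\big]=q_sv(s).$$
As $\|F_1\|=1$, we get $\mathbb E\sum_sq_sv(s)\le1$. Also $\mathbb E\sum_sq_s\le N$. By (5), $\hat T=\mathbb E\sum_s(1-q_s)$ is finite, so the loop ends almost surely.

The telescoping sum now gives $\mathbb E\sum_sq_sv(s)=V$. With (5) and $pN\le1/4$, this is the first bound in (b). For the second, $\beta\ge1-\mathbb E\|F_\infty\|\ge V/2$.

**4 – The output.** Let $\hat F$ be the mean of the $m$ final values of $f$. The output $\hat d$ maximizes $\langle\hat F,d\rangle$, and $\hat\delta=1-\mathbb E\langle F_\infty,\hat d\rangle$. Therefore
$$0\le\hat\delta-\beta\le2\,\mathbb E\|\hat F-F_\infty\|\le2/\sqrt m\le\lambda .\qquad\square$$

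Lemma 1 gives $\hat T\le3\hat\delta/\lambda+1$ and $\hat T\le2/\lambda$. The expected number of steps is $N+\hat T$, and each step of RESA uses $4m$ evaluations. This proves the last two claims of Theorem 1. Returning $f$ at one posterior draw has mean loss $V\le2\beta$, as stated in Section 3.2.

### A.2. Proof of Theorem 1

It remains to bound $\beta$. Let $g$ be the output of the competing elimination policy, and let $R_j$ and $T_j$ be as in Definition 2.

**1 – Phases.** Under round-robin sampling, the count $t_{i_s}$ at the start of step $s$ is nondecreasing in $s$. Phase $0$ consists of the steps where this count is $0$ or $1$. Phase $j\ge1$ consists of those where it lies in $[2^j,2^{j+1})$. Each parameter is picked at most $2^{j+1}$ times in phase $j$. During a phase $j\ge1$, every active parameter has at least $2^j$ observed samples.

Let $K_j$ be the set of parameters eliminated in phase $j$. Let $\Delta_i$ be the value of $\Gamma_s$ at the step that eliminates $i$. Write $F^{(j)}$ for the value of $F$ after phase $j$, with $F^{(-1)}=f$. Then
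$$F^{(j-1)}-F^{(j)}=\sum_{i\in K_j}\Delta_i .$$
The part of this sum that comes from parameters still used by the competitor is
$$Y_j=\sum_{i\in K_j\cap R_j}\Delta_i .$$

**2 – Orthogonality.** Let $\mathcal O_i$ be the $\sigma$-field generated by $\mathcal G_\infty$, $\xi$ and $(Z_k)_{k\ne i}$. By Fact 1, the law of $\mu_i$ given $\mathcal O_i$ is its posterior at the time of elimination. Hence
$$\mathbb E[\Delta_i\mid\mathcal O_i]=0. \tag{6}$$

The event $\{i\in K_j\}$ belongs to $\mathcal O_i$. On this event, the following objects are $\mathcal O_i$-measurable.

- The vector $F^{(j)}$, and $\Delta_k$ for every $k$ eliminated after $i$. Indeed, $\mu_i$ has been averaged out of them.
- The set $R_j$. For $j=0$ it is determined by $\xi$. For $j\ge1$ it depends on $Z_i$ only through the first $2^j$ samples, which RESA has observed.
- The output $g$, provided that $i\notin R_j$. The competitor then reads fewer than $2^j$ samples of $i$, and RESA has observed all of them.

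Applying (6) term by term gives
$$\mathbb E\langle F^{(j-1)}-F^{(j)},g\rangle=\mathbb E\langle Y_j,g\rangle=\mathbb E\langle Y_j,g-F^{(j)}\rangle . \tag{7}$$
In each cross term of $\|Y_j\|^2$, apply (6) to the parameter eliminated first. This gives
$$\mathbb E\|Y_j\|^2=\mathbb E\sum_{i\in K_j\cap R_j}\|\Delta_i\|^2 . \tag{8}$$

**3 – The size of $Y_j$.** Consider a step $s$ of phase $j$. By Definition 1, $R_j$ is a function of $\mathcal G_s$, $\xi$ and the $Z_k$ with $k\notin\mathcal W_s$. In contrast, $\Gamma_s$ is a function of $\mathcal G_s$ and the $\mu_k$ with $k\in\mathcal W_s$.

By Fact 1, the set $R_j$, the vector $\Gamma_s$ and the decision to eliminate are independent given $\mathcal G_s$. The conditional contribution of step $s$ to (8) is therefore
$$\mathbb P[i_s\in R_j\mid\mathcal G_s]\;q_sv(s)\le4\lambda\,\mathbb P[i_s\in R_j\mid\mathcal G_s],$$
by Lemma 1(a). Summing over the steps of the phase,
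$$\mathbb E\|Y_j\|^2\le4\lambda\cdot2^{j+1}\,\mathbb E|R_j|=8\lambda T_j . \tag{9}$$

**4 – Summation over phases.** Let $e_j=1-\mathbb E\langle F^{(j)},g\rangle\ge0$, so that $e_{-1}\le\delta$. Both vectors have norm at most one, so $\mathbb E\|g-F^{(j)}\|^2\le2e_j$. By (7), (9) and the Cauchy–Schwarz inequality,
$$e_j-e_{j-1}\le4\sqrt{\lambda T_j}\,\sqrt{e_j}.$$
If $e_j>e_{j-1}$, the left side is at least $(\sqrt{e_j}-\sqrt{e_{j-1}})\sqrt{e_j}$. In all cases,
$$\sqrt{e_j}\le\sqrt{e_{j-1}}+4\sqrt{\lambda T_j}.$$
Since $F^{(j)}\to F_\infty$ almost surely, dominated convergence yields
$$\beta\le1-\mathbb E\langle F_\infty,g\rangle=\lim_je_j\le\big(\sqrt\delta+4\sqrt{\lambda H}\big)^2 .$$
Lemma 1(c) completes the proof. $\square$

### A.3. Proof of Theorem 2

Put $\theta=\eta^2/(8BT)$, so that $\lambda=\eta\theta/(32T)\le\theta/4$. Let $\sigma$ be the first step at which every active parameter has true sensitivity at most $\theta$, or the end of the loop if there is no such step.

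**1 – Early eliminations rarely affect the competitor.** Let $\mathcal E$ be the event that, before $\sigma$, some parameter $i$ is eliminated while $t_i<n_i$.

Before $\sigma$, a parameter with sensitivity below $\theta/2$ can be picked only if one of the estimates in line 1 is wrong by more than $\lambda$. By (4), this has probability at most $Np$ at each step. There are at most $N+2/\lambda\le4N/\lambda$ steps on average. Such a pick therefore occurs with probability at most $\lambda$.

At any other step before $\sigma$, Lemma 1(a) gives $q_s\le8\lambda/\theta$. Given $\mathcal G_s$, the decision to eliminate is independent of the $n_i$. Each pair $(i,t_i)$ is tested at most once, so at most $\sum_in_i$ steps have $t_{i_s}<n_{i_s}$. Hence
$$\mathbb P[\mathcal E]\le\lambda+8\lambda T/\theta=\lambda+\eta/4 .$$

Run the competitor, but abort with the zero vector as soon as it requests a sample of an eliminated parameter that is not recorded in $\mathcal G_\sigma$. Call the result $g'$. It equals $g$ outside $\mathcal E$. Given $\mathcal G_\sigma$, it depends only on $\xi$ and the active $Z_i$. Therefore
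$$\mathbb E\langle F_\sigma,g'\rangle=\mathbb E\langle f,g'\rangle\ge1-\delta-\mathbb P[\mathcal E]. \tag{10}$$

**2 – Little can be gained after $\sigma$.** Condition on $\mathcal G_\sigma$ and $\xi$. Let $Z$ be the vector of the active $Z_i$, and let $Z'$ be an independent copy. View $F_\sigma$ as a function of $Z$.

Say that the run *opens* $i$ when it first requests a sample of $i$ not recorded in $\mathcal G_\sigma$. Let $A_1,A_2,\dots$ be the successive nonempty sets opened by its batches, followed by empty sets. Let $U^b$ be $Z$ with the coordinates in $A_1\cup\dots\cup A_b$ replaced by those of $Z'$.

Condition further on the values of $Z$ on $A_1\cup\dots\cup A_{b-1}$, which determine $A_b$. Then $U^{b-1}$ has the product law of $Z$, and $U^b$ is obtained from it by redrawing $A_b$. The inequality of Efron & Stein (1981) bounds the variance of a function of independent variables by the sum of its expected single-coordinate variances. Applied within $A_b$, it gives
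$$\mathbb E\|F_\sigma(U^{b-1})-F_\sigma(U^b)\|^2\le2\sum_{i\in A_b}v_i\le2\theta|A_b|$$
under this conditioning.

We have $U^0=Z$. The last hybrid $U^N$ has the law of $Z$ and is independent of the opened values, hence of $g'$. We telescope, use $\|g'\|\le1$ and remove the conditioning:
$$\mathbb E\langle F_\sigma,g'\rangle\le\mathbb E\big\langle\mathbb E[f\mid\mathcal G_\sigma],g'\big\rangle+\mathbb E\sum_b\sqrt{2\theta|A_b|}. \tag{11}$$
By the Cauchy–Schwarz inequality, the last term is at most $\sqrt{2\theta BT}=\eta/2$.

**3 – Conclusion.** Write $\bar f=\mathbb E[f\mid\mathcal G_\sigma]$. The vector $g'$ is a decision or zero, and $\max_d\langle\bar f,d\rangle\ge\|\bar f\|^2\ge0$. The first term on the right of (11) is thus at most $\mathbb E\max_d\langle\bar f,d\rangle$. By Jensen's inequality this is at most $1-\beta$.

With (10) and Lemma 1(c),
$$\hat\delta\le\delta+\eta/4+\eta/2+2\lambda\le\delta+\eta .$$
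Finally, $\hat T\le2/\lambda=512BT^2/\eta^3$. $\square$

### A.4. Proof of Theorem 3

Dinur et al. (2005) prove that, for every $k\ge3$ and $\varepsilon>0$, minimum vertex cover in $k$-uniform hypergraphs has an NP-hard gap of $k-1-\varepsilon$. We take $k=42$. Thus 3-SAT reduces in polynomial time to the following promise problem. Given a $42$-uniform hypergraph with $h$ vertices and edge set $E$, and an integer $1\le s\le h$, decide whether its cover number $\tau$ satisfies $\tau\le s$ (*yes*) or $\tau\ge40s$ (*no*).

**1 – The gadget.** Let $w=\lceil\log_2h\rceil$, $x=2^{42w}$ and $r=x^2$. The gadget has one input bit $z_0$, and input bits $z_{a,u,l}$ for each copy $a\le r$, vertex $u$ and index $l\le w$. Over $\mathbb F_2$, define
$$y_{a,u}=\prod_{l\le w}z_{a,u,l},\qquad P_a=\sum_{e\in E}\prod_{u\in e}y_{a,u},\qquad G=z_0+\sum_{a\le r}P_a .$$
The function $G$ is balanced and has a circuit of size polynomial in $h$. Let $G_0$ be a single bit, and let $G_D$ be $G$ applied to copies of $G_{D-1}$ on disjoint inputs.

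**2 – Yes instances are cheap.** Reading the bits of $y_{a,u}$ until the first zero determines it with at most two reads on average. In each copy, determine $y_{a,u}$ for the vertices of a minimum cover. If all these values are zero, then $P_a=0$. Otherwise, which has probability at most $s2^{-w}\le s/h$, determine the remaining $y_{a,u}$.

This computes $G$ without error using at most $1+4rs\le5rs$ reads on average. Apply the procedure recursively to $G_D$. The values of the subfunctions are independent uniform bits. Whether a subfunction is evaluated depends only on the others, so it is independent of the cost of that evaluation. Hence $G_D$ has a policy with error $0$ and exploration time at most
$$T=(5rs)^D .$$

**3 – Small assignments barely bias the gadget.** The *bias* of a random bit $Y$ is $|\mathbb E(-1)^Y|$. For a no instance, put $\kappa=r\tau/2$. We claim that if a set $S$ of inputs is fixed to arbitrary values and the others are uniform, then
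$$\mathrm{bias}(G)\le|S|/\kappa . \tag{12}$$

This is clear if $S$ is empty or $|S|\ge\kappa$. Otherwise, at least $r/2$ copies contain fewer than $\tau$ fixed bits. In such a copy the touched vertices do not form a cover, so some edge $e$ has no fixed bit. Its monomial has degree $42w$. No other edge can cancel it, since no other edge contains all the vertices of $e$.

In this copy, $P_a$ and $1+P_a$ are therefore nonzero multilinear polynomials of degree $42w$ in the free bits. A nonzero multilinear polynomial of degree $d$ over $\mathbb F_2$ equals one on at least a fraction $2^{-d}$ of its inputs. So $P_a$ has bias at most $1-2/x$. The copies are independent, which gives
$$\mathrm{bias}(G)\le(1-2/x)^{r/2}\le e^{-x}.$$
Since $\kappa\le x^3/2\le e^x$ and $|S|\ge1$, this proves (12).

**4 – No instances are expensive.** We show by induction that fixing a set $S$ of inputs leaves $G_D$ with bias at most $|S|/\kappa^D$. This is clear for $D=0$.

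For $D\ge1$, let $S_j$ be the part of $S$ in subfunction $j$. The values of the subfunctions are independent, with biases $b_j\le|S_j|/\kappa^{D-1}$. A bit of bias $b_j$ can be generated by taking a suitable constant with probability $b_j$, and a uniform bit otherwise. Condition on these independent choices and apply (12). We obtain
$$\mathrm{bias}(G_D)\le\sum_jb_j/\kappa\le|S|/\kappa^D .$$

Given the transcript of any policy, the unread bits are still uniform. Since $\kappa\ge4\cdot5rs$, a policy that reads at most $Q$ bits is correct with probability at most
$$\frac12+\frac{Q}{2\cdot4^DT}. \tag{13}$$

**5 – The reduction.** Start from a 3-SAT formula with $\nu$ variables, $\nu$ large, and let $D=\lceil\sqrt\nu\rceil$. There is an absolute constant $A$ with $5rs\le\nu^A$. Hence $\log_2T\le AD\log_2\nu$. Also $T\ge2^D$, so $\log_2\log_2T\ge\frac12\log_2\nu$. For $c=1/(2A)$,
$$T^{1+c/\log_2\log_2T}\le2^DT .$$

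Suppose that the algorithm of Theorem 3 exists. Simulate it on $(G_D,T)$ with a uniformly random $\boldsymbol\mu$. Count a failure if it exceeds $48\cdot2^DT$ samples or $48$ times its polynomial bound on expected running time.

On a yes instance, Markov's inequality shows that it succeeds with probability at least $2/3-2/48=5/8$. On a no instance, (13) bounds its success probability by $1/2+24\cdot2^{-D}\le9/16$. We can check each answer by evaluating $G_D$, so a constant number of simulations distinguishes the two cases with bounded error.

Both $T$ and the circuit size of $G_D$ are $2^{O(\sqrt\nu\log\nu)}$. This decides 3-SAT in randomized time $2^{o(\nu)}$, contrary to the hypothesis. $\square$

### A.5. Proof of Property 1

Run the algorithm on $f\equiv0$ with a uniform $\boldsymbol\mu$. It answers $1$ with probability at most $1/6$. It answers $0$ without ever evaluating $f$ at $\boldsymbol\mu$ with probability at most $1/6$, because the same run is an error when $f$ is the indicator of $\{\boldsymbol\mu\}$.

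While at most $N/2$ samples have been taken, each evaluation hits $\boldsymbol\mu$ with probability at most $2^{-N/2}$. Such a hit therefore has total probability at most $1/6$. With probability at least $1/2$ none of these three events occurs, and the algorithm takes more than $N/2$ samples. $\square$

### A.6. Proof of Property 2

Let $S=\sum_i\mu_i-N/2$. It is log-concave with variance $N/12$, so its density is $O(N^{-1/2})$.

**1 – RESA.** Sample each parameter $t$ times and use the sign of the empirical value of $S$. For any $\gamma>0$, separating the case $|S|\le\gamma\sqrt N$ and applying Chebyshev's inequality bounds the error by $O(\gamma)+1/(4t\gamma^2)$. Some $t$ independent of $N$ thus gives error $\delta/2$. Apply Corollary 1 with $\eta=1$.

**2 – SAVAGE.** While the hyperplane $\sum_ix_i=N/2$ cuts the interior of the confidence box, no parameter passes the independence test, and SAVAGE samples uniformly. Its box always contains $\boldsymbol\mu$ with probability at least $1-\delta$ (Urvoy et al., 2013, proof of Theorem 1). Also, $|S|\le\sqrt N$ with probability at least $11/12$.

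Suppose that both events hold and that the hyperplane stops cutting the box within $n$ rounds. Then a corner $\mathbf a$ of the box, determined by the first $n$ samples of each parameter, satisfies
$$\|\mathbf a-\boldsymbol\mu\|_1\le|S|\le\sqrt N. \tag{14}$$

The success counts after $n\ge4$ samples are independent and uniform on $\{0,\dots,n\}$. With probability $1-o(1)$, at least $N/4$ of them lie in $[n/4,3n/4]$. By Stirling's formula, the corresponding Beta posteriors have densities at most $C\sqrt n$ for an absolute constant $C$.

Given the samples, each of these parameters independently satisfies $|\mu_i-a_i|\ge1/(4C\sqrt n)$ with probability at least $1/2$. By Hoeffding's inequality, $\|\mathbf a-\boldsymbol\mu\|_1\ge N/(64C\sqrt n)$ with probability $1-o(1)$.

This contradicts (14) when $n=\lfloor c'N\rfloor$ for a small constant $c'>0$. SAVAGE therefore completes $n$ full rounds with probability at least $11/12-\delta-o(1)\ge1/2$. $\square$
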